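# The Complexity of DC-Switching Problems with Few Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Line switching in the Linear DC model is known to be NP-hard on cacti, by a reduction that needs large numbers and many generators. We show that the large numbers are unnecessary and that the generators are not. On cacti of maximum degree 3 with unit susceptances, the feasibility problem is strongly NP-complete and W[1]-hard in the number $k$ of generators. Under the Exponential Time Hypothesis (ETH) it cannot be solved in time $f(k)\,n^{o(k)}$, where $n$ is the number of buses, even for unary input.

We match this bound. For arbitrary networks, feasibility, maximum switching flow and optimal transmission switching can be solved exactly in time $n^{O(k+d)}$ times a polynomial in the input length. Here $d$ counts the independent cycles in those blocks that are not themselves cycles, so cacti have $d=0$. Under ETH the dependence on $d$ is also optimal, already for one generator. Finally, adding a single line to a cactus makes feasibility NP-complete with one generator, one load and identical lines.

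## 1 Introduction

We study three *switching problems* for Linear DC networks in which lines may be turned off. They ask whether the demand can be met (FEAS), how much load can be served (MSF), and how cheaply the demand can be met (OTS).

Lehmann, Grastien and Van Hentenryck [LGV14] proved that all three are NP-hard on cacti of maximum degree 3. In [LGV15] they conclude that trees are the most complex structure on which switching is easy. Their results for planar networks and 2-level trees need only one generator. Their result for cacti, in contrast, is a reduction from Subset Sum that uses one generator per number. This leaves room for a pseudo-polynomial algorithm, and also for hardness with one generator. We rule out both, unless P = NP, and determine how the running time must depend on the number of generators.

Kocuk et al. [KJD+16] reduce Subset Sum to FEAS on series-parallel networks with one generator and one load. Grastien et al. [GRW+18] solve MSF exactly on a restricted class of networks with one generator and one load, and give a 2-approximation on cacti. Krüger [Krü18] gives an exponential-time algorithm for cacti. We know of no earlier strong NP-hardness result for cacti or series-parallel networks. Nor do we know of an exact polynomial-time algorithm for cacti with several generators and arbitrary demand intervals.

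Our lower bound extends the choice network of [LGV14] so that one generator selects from an arbitrary list of values. A second cycle divides the selected value by an integer. The quotients then encode constraints through coprime denominators, an idea we take from Wojtczak [Woj18].

The matching algorithm rests on the fact that a cactus without generators can absorb exactly an interval of values, even if its loads have minimum demands. From this we deduce that a long chain of cycles, which has exponentially many switchings, relates its input to its output through only polynomially many convex pieces.

Table 1 lists the results. A trailing 3 means maximum degree 3, a star means an unbounded number, and running times omit a polynomial in the input length. All lower bounds concern exact solutions. We do not settle whether the exponent $\ell$ in Corollary 2 is necessary.

| problem | graph structure | loads | generators | complexity | reference |
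|---|---|---|---|---|---|
| all | cacti3 | * | * | strongly NP-hard | Theorem 1 |
| all | cacti3 | * | $k$ | W[1]-hard; no $f(k)n^{o(k)}$ under ETH | Theorem 1 |
| all | theta blocks3 | * | 1 | W[1]-hard; no $f(d)n^{o(d)}$ under ETH | Theorem 1 |
| all | cacti | * | 1 | polynomial | Theorem 2 |
| all | arbitrary | * | $k$ | $n^{O(k+d)}$ | Theorem 3 |
| FEAS, MSF | arbitrary | $\ell$ | * | $n^{O(\ell+d)}$ | Corollary 2 |
| OTS | cacti3 | 1 | * | NP-hard | Theorem 4 |
| all | (cactus plus one line)3, identical lines | 1 | 1 | strongly NP-hard | Theorem 5 |

*Table 1: Result Overview*

## 2 Definitions

This section fixes the model, which is that of [LGV14], and the two parameters.

### 2.1 The Switching Problems

**Definition 1.** A *network* $\mathcal N$ is a simple graph of $n$ buses joined by lines. Every line has a susceptance $b>0$ and a capacity $c\ge0$. Every bus $i$ has a demand interval $[\underline L_i,\overline L_i]\subseteq[0,\infty)$, a maximum generation $\overline G_i\ge0$ and a nonnegative cost per unit generated. All data are rational. The bus is a *generator* if $\overline G_i>0$ and a *load* if $\overline L_i>0$.

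**Definition 2.** A *feasible solution* consists of a set of lines that are switched off, phase angles $\Theta_i$, generations $G_i\in[0,\overline G_i]$ and loads $L_i\in[\underline L_i,\overline L_i]$, subject to three conditions:

- a line that is on carries the flow $b(\Theta_j-\Theta_i)$ from $i$ to $j$ (the power law), and a line that is off carries nothing;
- no flow exceeds the capacity of its line in absolute value;
- the net flow out of each bus $i$ is $G_i-L_i$.

We write $\mathcal D(\mathcal N)$ for the set of generation vectors of feasible solutions.

FEAS asks whether a feasible solution exists. MSF maximizes the total load, which equals the total generation, and OTS minimizes the total cost. So FEAS asks whether $\mathcal D(\mathcal N)$ is nonempty, and the other two optimize a linear function over it. In particular, hardness of FEAS carries over to MSF and OTS. The decision versions lie in NP, since a fixed switching leaves a linear program.

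### 2.2 Blocks

Connected components can be treated separately, so we assume that networks are connected. A *block* is a bridge or a maximal 2-connected subgraph. Its *cyclomatic number* is its number of lines minus its number of buses plus one. We call a block *meshed* if this number is at least 2, and a *theta block* if it is exactly 2.

**Definition 3.** We denote by $k$ the number of generators and by $d$ the sum of the cyclomatic numbers of the meshed blocks. A *cactus* is a network with $d=0$.

Phase angles for a given flow exist if and only if flow divided by susceptance sums to zero around every cycle of lines that are on. Each cycle lies in one block. Hence blocks interact only through flow conservation at their common buses.

We may also assume that the lines that are on form a connected network, because a line between two components can be turned on with zero flow [KJD+16, Proposition 3.1]. Thus at most $r$ lines are off in a block of cyclomatic number $r$.

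### 2.3 Conventions

In our constructions all susceptances are 1. A bus "with demand $a$" has the fixed demand interval $[a,a]$. Buses have no demand and no generation unless we say otherwise.

An unspecified capacity, and the maximum generation of every generator, equals an integer $U$ that exceeds every flow, load and generation in the solutions we construct. A value polynomial in the other data always suffices.

Given a bus $v$, called the *connector*, we say that a network can *draw* $x$ if it has a feasible solution when $x$ additional units are fed in at $v$.

## 3 Cacti Networks

This section proves the main lower bound. We first build a network that draws exactly the values of a given set $S=\{s_0<\dots<s_q\}$ of positive integers. It is obtained from the choice network of [LGV14] by placing loads along one of its lines.

**Definition 4 (multiple choice network).** Let $A:=s_0+\sum_j(s_j-s_0)$. The network $MCN(S)$ is a cycle on the buses $a_0,\dots,a_{q+1},l$, in this order. The connector is $a_0$ and the only generator is $a_{q+1}$. For $1\le j\le q$, the bus $a_j$ has demand $s_j-s_{j-1}$. The lines $a_0l$ and $a_{q+1}l$ have capacities $s_0$ and $A$, and $l$ has demand $s_0+A$.

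**Lemma 1.** *$MCN(S)$ can draw $x$ if and only if $x\in S$.*

*Proof.* The demand at $l$ forces both of its lines to be on and congested. Hence the line $a_ja_{j+1}$ carries $x-s_j$ for $0\le j\le q$. If one of these lines is off, then $x\in S$. If none is off, the power law gives $\sum_j(x-s_j)+A=s_0$, and so $x=s_0$.

Conversely, for $x=s_j$ we switch off $a_ja_{j+1}$. What remains is a path, and the generator produces $A+s_q-s_j>0$. ∎

**Definition 5 (dividers).** Let $Q\ge2$ be an integer and $M:=(q+5)s_q$. Take a cycle consisting of a path of $Q-1$ lines from the connector $v$ to a bus $w$, followed by lines $wu$, $ul$ and $lv$. The line $ul$ has capacity 1, the line $lv$ has capacity $QM+1$, and $l$ has demand $QM+2$. The bus $u$ has the demand interval $[0,U]$.

- The *cactus divider* for $(S,Q)$ is obtained by joining $w$ by a line to the connector of a new copy of $MCN(S)$.
- The *theta divider* for $(S,Q)$ is obtained instead by adding a path $w=a_0,a_1,\dots,a_{q+1},u$, all of whose lines have capacity $s_q$. Here $w$ has demand $s_0$, and $a_j$ has demand $s_j-s_{j-1}$ for $1\le j\le q$.

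The theta divider contains no generator.

**Lemma 2.** *Let $K:=QM+M+1$. Each of the two dividers can draw exactly the values $K+s/Q$ with $s\in S$.*

*Proof.* Both lines at $l$ are congested, so $\Theta_u-\Theta_v=QM$. Let $F$ be the flow on the path from $v$ to $w$. The draw is $QM+1+F$.

In the cactus divider, the copy of $MCN(S)$ draws some $s\in S$. Since $u$ sends one unit to $l$, the line $wu$ carries $F-s\ge1$. Therefore the whole cycle is on, and

$$(Q-1)F+(F-s)=QM,\qquad\text{that is,}\qquad F=M+s/Q. \tag{1}$$

In the theta divider, let $s$ be $s_0$ plus the flow on $a_0a_1$. Then $wu$ carries $F-s$, the line $a_ja_{j+1}$ carries $s-s_j$, and $a_{q+1}u$ carries $s-s_q$. The capacity of the last line gives $0\le s\le2s_q$. The bus $u$ receives $F-s_q$, which must be at least 1. Hence the path from $v$ to $w$ is on, and $\Theta_u-\Theta_w=QM-(Q-1)F$.

If $wu$ is on, then (1) holds and $\Theta_u-\Theta_w=F-s\ge M-2s_q$. If $wu$ is off, then $F=s\le M$ and $\Theta_u-\Theta_w\ge M$. In both cases the difference exceeds $(q+2)s_q$, which is the most that the added path can span. So one line of that path is off, and $s\in S$. Now $F-s\ge F-s_q\ge1$, so $wu$ is on and (1) holds.

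Conversely, given $s=s_j$, we define $F$ by (1) and switch off $a_ja_{j+1}$. The load at $u$ is $F-s-1$ in the cactus divider and $F-s_q-1$ in the theta divider. Both values are nonnegative. ∎

A *constraint system* has variables with domain $\{0,\dots,D-1\}$, where $D\ge2$, and $h\ge2$ constraints. Constraint $i$ consists of a set $V_i$ of at most $\rho$ variables and a nonempty list of allowed assignments to $V_i$.

**Lemma 3.** *Let $Q^*:=2h^{4\min(h,2\rho)}D^{2\rho}$. From a constraint system we can construct two networks, each of which is feasible if and only if the system is satisfiable:*

1. *a cactus with $2h+1$ generators in which all demands are fixed;*
2. *a network with one generator whose meshed blocks are $h$ theta blocks.*

*Both have maximum degree 3, unit susceptances and integer data. Their length in unary and the construction time are polynomial in $Q^*$.*

*Proof.* For $i<j$, let $V_{ij}$ be the set of variables that occur in constraints $i$ and $j$ and in no constraint between them. Allowed assignments $\alpha_1,\dots,\alpha_h$ combine to a solution if and only if $\alpha_i$ and $\alpha_j$ agree on $V_{ij}$ for all $i<j$. From now on we consider only pairs with $V_{ij}\neq\emptyset$.

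Give each pair its own prime $p_{ij}\le h^4$. Let $m_{ij}$ be the least power of $p_{ij}$ that is at least $D^{|V_{ij}|}$. Let $\gamma_{ij}(\alpha)\in\{0,\dots,m_{ij}-1\}$ be the restriction of $\alpha$ to $V_{ij}$, read as a number in base $D$. For an allowed assignment $\alpha$ of constraint $i$, put

$$t_i(\alpha):=\sum_{j>i}\frac{\gamma_{ij}(\alpha)}{m_{ij}}-\sum_{j<i}\frac{\gamma_{ji}(\alpha)}{m_{ji}} .$$

Then $|t_i(\alpha)|<h$, and

$$\sum_i t_i(\alpha_i)=\sum_{i<j}\frac{\gamma_{ij}(\alpha_i)-\gamma_{ij}(\alpha_j)}{m_{ij}}. \tag{2}$$

The denominators are pairwise coprime. So if (2) vanishes, each numerator is divisible by its denominator, and is therefore zero. Thus the system is satisfiable if and only if (2) vanishes for some allowed assignments.

Let $Q_i$ be twice the product of the moduli of the pairs containing $i$. Each variable of $V_i$ belongs to at most two of the corresponding sets. Hence there are at most $\min(h,2\rho)$ such pairs and their sets have total size at most $2\rho$. This gives $Q_i\le Q^*$.

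Let $S_i$ be the set of the positive integers $Q_i(h+t_i(\alpha))$. By Lemma 2, a divider for $(S_i,Q_i)$ draws exactly the values $K_i+h+t_i(\alpha)$, where $K_i$ is its constant $K$. Put $W:=\sum_i(K_i+h)$.

We supply the dividers as in [LGV14]. Take a triangle $g,l,y_0$ with a generator $g$. The lines $gl$ and $y_0l$ have capacities $W+2$ and 1, and $l$ has demand $W+3$. Add a path $y_0,\dots,y_h$, and join $y_i$ to the connector of the $i$-th divider.

Both lines at $l$ are congested. If the dividers draw $X>0$ in total, then $gy_0$ carries $X+1$ and is on. The power law in the triangle then says that $X=W$. Conversely, the triangle can supply $X=W$. So the network is feasible if and only if (2) can vanish.

Theta dividers give the second network. For the first we use cactus dividers, and at each bus $u$ we replace the interval $[0,U]$ by the fixed demand $U$ together with a generator. This leaves the range of net consumption at $u$ unchanged. The claims on degree and size follow from the definitions. ∎

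We use ETH through its standard consequence that, for some $\delta>0$, 3-Colouring of graphs with $m$ edges and no isolated vertices has no $O(2^{\delta m})$ algorithm [IPZ01].

**Theorem 1.** *Consider networks of maximum degree 3 with unit susceptances and integer data written in unary. Let $N$ be the input length. Restrict them to one of two classes:*

1. *cacti with fixed demands, with the parameter $\kappa=k$;*
2. *networks with one generator whose meshed blocks are theta blocks, with the parameter $\kappa=d$.*

*On each class FEAS is NP-complete and W[1]-hard in $\kappa$. Unless ETH fails, it has no algorithm with running time $f(\kappa)N^{o(\kappa)}$ for any function $f$.*

*Proof.* We apply Lemma 3 three times, noting that $\kappa\le2h+1$. Instances that lead to an empty list of assignments are rejected directly.

For NP-hardness, write 3-Colouring with one constraint per edge. Then $D=3$, $\rho=2$ and $Q^*\le162h^{16}$.

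For W[1]-hardness we reduce from Clique, parameterized by the clique size $r$ [CFK+15]. There are $r$ variables ranging over the $D$ vertices, and for each pair of variables a constraint requires adjacency. Then $h=\binom r2$, $\rho=2$ and $Q^*\le2h^{16}D^4$.

For the last claim we group constraints, as in the lower bound for $k$-SUM of [PW10]. Fix $h$ and split the $m$ edges of a 3-Colouring instance into $h$ groups of at most $\lceil m/h\rceil$ edges. Each group becomes one constraint, which lists its proper colourings. With $\rho=2\lceil m/h\rceil$, both $N$ and the construction time are at most $C_h2^{\beta m/h}$. Here $C_h$ depends only on $h$, and $\beta$ is an absolute constant. For a sufficiently large constant $h$, an $f(\kappa)N^{o(\kappa)}$ algorithm would decide 3-Colouring in time $O(2^{\delta m})$. ∎

On cacti the same bounds hold for MSF without minimum demands. Indeed, lower all minimum demands in the first network to zero and ask whether the sum of the maximum demands can be served.

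## 4 Cacti with One Generator

We now show that no cactus can imitate the theta divider without a generator. The argument concerns a single cycle.

Let $v_0,v_1,\dots,v_q,v_{q+1}=v_0$ be a cycle with connector $v_0$ and no generators. We disregard any load at $v_0$. Line $j$ joins $v_j$ to $v_{j+1}$ and has susceptance $b_j$, capacity $c_j$ and flow $f_j$ in this direction. The loads are $L_j(f):=f_{j-1}-f_j$ for $1\le j\le q$, and the draw is their sum.

We call $f$ *admissible* if it respects the capacities and the demand intervals. An admissible flow is nonincreasing in $j$. We call it *closed* if $\sum_jf_j/b_j=0$, and *open* if some $f_j$ is zero. The flows of feasible solutions are exactly the closed and the open ones. Let $\Lambda$ be the set of their load vectors, and let $\underline L$ be the vector of minimum demands.

**Lemma 4.** *If there is no open flow, then $\Lambda$ is convex. Otherwise every $L\in\Lambda$ is joined to $\underline L$ by a path in $\Lambda$ along which no coordinate increases.*

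*Proof.* The closed flows form a polytope, which proves the first claim.

In an open flow with $f_e=0$, each $|f_j|$ is the sum of the loads between the lines $j$ and $e$. Lowering loads while keeping $f_e=0$ therefore preserves admissibility. So the segment from the load vector of an open flow to $\underline L$ lies in $\Lambda$. In particular, there is an open flow $f^\circ$ with loads $\underline L$. Fix $e$ with $f^\circ_e=0$.

Now let $L$ belong to a closed flow. Among the closed flows with loads at most $L$, choose $f$ with the least draw. The segment from $L$ to $L(f)$ lies in $\Lambda$ by convexity. It remains to find an open flow with loads $L(f)$.

The difference $\eta:=f-f^\circ$ is nonincreasing, because $\eta_{j-1}-\eta_j=L_j(f)-\underline L_j$. If $\eta$ is constant, then $f^\circ$ is the required flow. Otherwise $I:=\{j:\eta_j=\eta_0\}$ and $J:=\{j:\eta_j=\eta_q\}$ are a prefix and a suffix of the indices, and they are disjoint.

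Lower $f$ by $\varepsilon>0$ on $I$ and raise it by $\varepsilon'>0$ on $J$, where $\varepsilon\sum_I1/b_j=\varepsilon'\sum_J1/b_j$. For small $\varepsilon$, this preserves $\sum_j f_j/b_j=0$, keeps the loads between $\underline L$ and $L(f)$, and reduces the draw. By the choice of $f$, it must violate a capacity however small $\varepsilon$ is. Hence $f_t=-c_t$ for some $t\in I$, or $f_t=c_t$ for some $t\in J$. Reversing the direction of the cycle exchanges these cases, so we assume the second.

Then $\eta_t=c_t-f^\circ_t\ge0$. Since $\eta_t$ is the least entry of $\eta$, we have $\eta\ge0$. Let $s:=\max(t,e)$, so that $s\in J$ and $f^\circ_s\le0$. We also have $f_s\ge0$, because $f_t=c_t\ge0$ and $f_e=\eta_e\ge0$.

Define $f'_j:=f_j-f_s$ for all $j$. This flow has the loads $L(f)$ and satisfies $f'_s=0$. For $j\le s$ we have $0\le f'_j\le f_j$. For $j\ge s$, the constancy of $\eta$ on $J$ gives $f'_j=f^\circ_j-f^\circ_s\in[f^\circ_j,0]$. So $f'$ respects all capacities and is open. ∎

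**Corollary 1.** *The draws of a cycle without generators form a closed interval, possibly empty, which can be computed in polynomial time.*

*Proof.* The set $\Lambda$ is connected by Lemma 4. It is the image of $q+2$ polytopes: one for the closed flows and one for each equation $f_e=0$. We minimize and maximize the draw over each of them. ∎

Call a block *pendant* if it is a line or a cycle in which every bus but one, say $v$, is a non-generator that lies in no other block. The draws of such a block at $v$ form an interval, by Corollary 1 for a cycle and trivially for a line. If the interval is empty, the network is infeasible. Otherwise we delete the other buses of the block and add the interval to the demand interval of $v$. This does not change $\mathcal D(\mathcal N)$.

*Pruning* means repeating this step until no pendant block is left. Every endpoint that arises is the optimum of a linear program in the original data, namely the one for some switching of the deleted part. All numbers therefore have polynomial length, and pruning takes polynomial time.

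**Theorem 2.** *On cacti with one generator, $\mathcal D(\mathcal N)$ is an interval, and FEAS, MSF and OTS can be solved in polynomial time.*

*Proof.* Root the tree of blocks at the generator. A deepest block is pendant, so pruning either detects infeasibility or leaves only the generator. In the latter case $\mathcal D(\mathcal N)$ is the intersection of its final demand interval with its generation interval. ∎

## 5 Networks with Few Generators

This section gives the algorithm that matches Theorem 1. With several generators, pruning leaves long chains of cycles between them. We first bound the complexity of such a chain.

### 5.1 Chains

A *stage* is one of the following:

- a line, with its two ends as entry and exit;
- a cycle with distinct entry and exit buses, none of whose other buses is a generator;
- a non-generator bus that passes power from one block to another.

The loads at the entry and exit of a line or cycle are not counted in that stage.

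Let $C$ be the sum of all capacities. The *relation* $R$ of a stage is the set of pairs $(x,y)\in[0,C]^2$ such that the stage can take in $x$ and pass on $y$. Its *fibre* at $y$ is $\{x:(x,y)\in R\}$. A *chain* is a sequence of stages, each feeding the next, and its relation is the composition of theirs. Polygons may degenerate to segments or points.

**Lemma 5.** *The relation $R$ of a stage has the following properties.*

(a) *It is a union of $n^{O(1)}$ convex polygons with $n^{O(1)}$ vertices each, computable in polynomial time.*

(b) *For every closed interval $J$, the union of the fibres at the points of $J$ is a closed interval or empty.*

(c) *Either $R$ is convex, or the least point of the fibre at $y$ is nondecreasing in $y$, over all $y$ with nonempty fibre.*

*Proof.* For a line or a bus, $R$ is a convex polygon with a bounded number of vertices. For a cycle we use the notation of Section 4, with entry $v_0$ and exit $v_s$, and regard $y$ as the load at $v_s$.

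Giving $v_s$ the demand interval $J\cap[0,C]$ turns (b) into Corollary 1.

For the other claims, give $v_s$ the interval $[0,C]$. If there is no open flow, $R$ is convex. Otherwise let $(x,y)\in R$ and $0\le y'<y$. The path of Lemma 4 passes through a load vector with $L_s=y'$ and draw at most $x$. This proves (c).

For (a), note that $x=f_0-f_q$ and $y=f_{s-1}-f_s$ are linear in the vector $z$ formed by the at most four variables $f_0,f_{s-1},f_s,f_q$. Admissibility is a system of bounds on variables and on differences of two variables. We adjoin to $f$ and $z$ a coordinate fixed at zero, so that all bounds are bounds on differences.

We use a standard fact on such systems [DMP91]. Suppose the system is solvable, and let $\delta(j,t)$ be the maximum of $f_j-f_t$ over its solutions. Then $z$ extends to a solution if and only if $z_t-z_{t'}\le\delta(t,t')$ for all its coordinates $t,t'$. In that case the largest and smallest extensions are

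$$f^+_j=\min_t\,(z_t+\delta(j,t)),\qquad f^-_j=\max_t\,(z_t-\delta(t,j)).$$

Adding the equation $f_e=0$ gives a system of the same kind. So for each $e$, the vectors $z$ of open flows with $f_e=0$ form a polytope with $O(1)$ inequalities.

By convexity, an extendable $z$ extends to a closed flow if and only if

$$\sum_jf^-_j/b_j\le0\le\sum_jf^+_j/b_j .$$

There are $O(n)$ hyperplanes on which two terms of the same minimum or maximum agree. They cut $z$-space into $O(n^4)$ regions, and in each region this condition consists of two linear inequalities.

In total we have polynomially many polytopes of dimension at most four, each with $O(n)$ inequalities. We enumerate their vertices and project them to the $(x,y)$-plane. ∎

**Lemma 6.** *The relation of a chain is a union of $n^{O(1)}$ trapezoids, which can be computed in polynomial time.*

*Proof.* Number the stages $R_1,\dots,R_m$ starting from the exit of the chain, where $m\le2n$. Let $I_0(y):=\{y\}$, and let $I_i(y)$ be the union of the fibres of $R_i$ at the points of $I_{i-1}(y)$. By Lemma 5(b), $I_i(y)$ is empty or a closed interval, which we write as $[-H_i^1(y),H_i^2(y)]$. The fibre of the chain at $y$ is $I_m(y)$.

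By Lemma 5(a) and (b), there is a bound $P=n^{O(1)}$ with the following property. For each $R_i$, the real line splits into at most $P$ *cells*, each a point or an open interval. On a cell the fibre at $z$ is either always empty or always $[\lambda(z),\mu(z)]$ with $\lambda$ and $\mu$ affine.

**Step 1: one stage adds few intervals.** Let $X$ be a union of $t$ intervals. We claim that the points $z$ whose fibre under $R_i$ meets $X$ form a union of at most $t+P+1$ intervals.

This is clear if $R_i$ is convex. Otherwise, call the at most $t+1$ components of $\mathbb R\setminus X$ *gaps*. A nonempty fibre misses $X$ exactly when it lies in a gap. For a given cell and a given gap, the points at which this happens form an interval.

By Lemma 5(c), as $z$ increases, neither the cell of $z$ nor the gap containing $\lambda(z)$ moves to the left. So if $P'$ cells have nonempty fibres, at most $P'+t$ pairs of a cell and a gap occur. Together with the remaining cells, the points whose fibre misses $X$ form at most $P+t$ intervals. The claim follows.

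**Step 2: fixing the cells.** Let $0\le i<m$ and let $Z$ be a cell of $R_{i+1}$. Applying Step 1 to $R_i,\dots,R_1$ in turn shows that $\{y:I_i(y)\cap Z\ne\emptyset\}$ is a union of at most $1+m(P+1)$ intervals.

Cut the $y$-axis at all their endpoints, for all $i$ and $Z$. This yields $O(m^2P^2)$ points and open intervals. On each such piece $Y$, the set of cells of $R_{i+1}$ that $I_i(y)$ meets does not depend on $y$. In particular $I_m(y)$ is empty on all of $Y$ or nowhere on $Y$. Fix a piece of the second kind.

The value $H^2_{i+1}(y)$ is the largest of the suprema of $\mu$ over the sets $I_i(y)\cap Z$, where $Z$ runs through the cells that are met and have nonempty fibres. Such a supremum is the value of $\mu$ at the right end of the set if $\mu$ is nondecreasing on $Z$, and at the left end otherwise.

The right end is $H_i^2(y)$ for the last cell met, and a constant for all other cells. The left end is $-H^1_i(y)$ for the first cell met, and a constant for all others. The same reasoning applies to $H^1_{i+1}$, with $-\lambda$ in place of $\mu$. Hence, on $Y$,

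$$H^s_{i+1}=\max\{\Phi_i^{s1}(H^1_i),\ \Phi_i^{s2}(H^2_i)\}\qquad(s=1,2), \tag{3}$$

where each $\Phi_i^{st}$ is the maximum of a constant and a nondecreasing affine function. Absent terms are replaced by the constant $-C$.

**Step 3: composing the stages.** We use the halving argument that Gusfield [Gus80] introduced for parametric shortest paths. We claim that $r$ consecutive steps of (3) can be written as one step of the same form, with convex nondecreasing functions that have at most $8r^2$ linear pieces.

Split the steps into two halves, described by $\Psi^{st}$ and then $\Phi^{st}$. By monotonicity, the whole is described by

$$\max\{\Phi^{s1}\circ\Psi^{1t},\ \Phi^{s2}\circ\Psi^{2t}\}.$$

Composition and maximum preserve convex nondecreasing functions, and both at most add their numbers of pieces. So each halving costs a factor of at most 4. This gives the bound $2\cdot4^{\lceil\log_2r\rceil}\le8r^2$.

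Since $(H_0^1,H_0^2)=(-y,y)$, both ends of $I_m(y)$ have $O(m^2)$ linear pieces on $Y$. Summing over all $Y$ gives polynomially many trapezoids. We may take their closures, because the relation is closed.

**Computation.** The bound holds for every partial chain $R_1,\dots,R_i$. To add a stage, we compose each current trapezoid with each polygon of the new stage. We then compute the upper and lower envelopes and discard all points that are not true breakpoints.

The relation of a partial chain is also a union, over its switchings, of projections of polytopes with descriptions of polynomial length. Each piece of an envelope lies on an edge of such a projection. Each breakpoint comes from a vertex or from the crossing of two edges. So all numbers have polynomial length. ∎

### 5.2 The Algorithm

**Theorem 3.** *For every network with $k\ge1$ generators, $\mathcal D(\mathcal N)$ is a union of $n^{O(k+d)}$ projections of polytopes with descriptions of polynomial length. These can be listed, and FEAS, MSF and OTS solved exactly, in time $n^{O(k+d)}$ times a polynomial in the input length.*

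*Proof.* First prune the network. If one bus remains, we finish as in Theorem 2. Otherwise let $T$ be the tree whose nodes are the blocks, the generators and the buses that lie in several blocks, with an edge whenever such a bus lies in a block. After pruning, every leaf of $T$ is a generator or a meshed block.

Call a node a *junction* if it is a generator, a meshed block or a node of degree at least 3. There are at most $2(k+d)$ junctions. They divide $T$ into at most $2(k+d)$ paths, and the inner nodes of these paths are stages.

Attach to each edge of $T$ a variable for the net power passing between its bus and its block. By Section 2.2, feasibility amounts to a separate condition at each node on the incident variables. At a bus this is flow conservation, with generation and load within their bounds. At a block it is the existence of a feasible solution inside the block, which is a linear system once the switching of the block is fixed.

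Consider one of the paths, with its variables $z_0,\dots,z_m$ oriented along it. Stages generate nothing, so $z_0\ge\dots\ge z_m$. There are three possibilities:

- If $z_m\ge0$, the path acts as a chain in the forward direction.
- If $z_0\le0$, it acts as a chain in the backward direction.
- Otherwise $z_{i-1}\ge0\ge z_i$ at some inner node. We make this node a junction, and the two parts of the path act as chains directed towards it.

A part without inner nodes imposes no condition.

We now enumerate one of these $O(n)$ alternatives for each path, one trapezoid from Lemma 6 for each chain, and one switching for each block that is a junction. A block of cyclomatic number $r$ needs at most $n^{2r}$ switchings, and the cyclomatic numbers of the junction blocks sum to $O(k+d)$. So there are $n^{O(k+d)}$ combinations.

Each combination gives a linear system of polynomial size. Every solution of such a system extends to a feasible solution of the network, and every feasible solution is covered by some combination. Solving one linear program per combination solves the three problems.

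To obtain an optimal switching as well, go through the lines and delete each one whose removal leaves the network feasible with the same optimum. Deleting a line increases neither $k$ nor $d$. At the end an optimal solution has all remaining lines on, and one linear program finds it. ∎

The number of polytopes is unconditionally of the right form. Feed $k-1$ copies of $MCN(\{1,\dots,q\})$ from one further generator through a path. This cactus has $O(kq)$ buses, and by Lemma 1 its set $\mathcal D(\mathcal N)$ consists of $q^{k-1}$ isolated points.

**Corollary 2.** *On networks with $\ell\ge1$ loads, FEAS and MSF can be solved in time $n^{O(\ell+d)}$ times a polynomial in the input length.*

*Proof.* Negating all angles and flows exchanges generation and load. The new generators may have lower bounds. These do not affect the proof of Theorem 3, because generators are junctions. ∎

## 6 Cacti with One Load

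By Corollary 2, FEAS and MSF are polynomial on cacti with one load. This section shows that OTS behaves differently.

**Theorem 4.** *OTS is NP-hard on cacti of maximum degree 3 with one load, unit susceptances and costs in $\{0,1\}$, when numbers are written in binary.*

*Proof.* We reduce from Subset Sum, with positive integers $s_1,\dots,s_r$ and target $B$. For each number $s$ take a cycle $v,g,g',w$. The lines $vg$ and $gg'$ have capacities $5s$ and $s$. The buses $g$ and $g'$ are generators with costs 0 and 1, and we denote their generations by $G$ and $z$. We claim that

$$G\le5s+z,\quad\text{and equality is possible exactly for } z\in\{0,s\}. \tag{4}$$

If some line of the cycle is off, then $G\le5s$, so equality requires $z=0$. It is attained by switching off $gg'$.

Suppose that all lines are on, and let $\varphi\le s$ be the flow from $g$ to $g'$. By the power law, the flow from $g$ to $v$ is $\varphi+2(\varphi+z)$. Hence $G=4\varphi+2z\le4s+2z$. The capacities at $g$ also give $G\le6s$. Thus $G<5s+z$ for $z\ne s$, while $z=\varphi=s$ is feasible and gives equality. This proves (4).

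Join the buses $v$ by lines to distinct buses of a path, and end the path in a load with demand $5\sum_is_i+2B$.

*Case 1: a solution of cost at most $B$ exists.* The demand equals $\sum_i(G_i+z_i)$, which by (4) is at most $5\sum_is_i+2\sum_iz_i$. So $\sum_iz_i=B$, and (4) is tight in every cycle. The numbers with $z_i=s_i$ sum to $B$.

*Case 2: some subset sums to $B$.* Take the tight solutions with $z_i=s_i$ on the subset and $z_i=0$ elsewhere. They meet the demand at cost $B$. ∎

## 7 Series-Parallel Networks

Our last result shows that $d$ cannot be replaced by the number of lines whose deletion leaves a cactus. It also removes the numbers from the series-parallel result of [KJD+16], and strengthens the planar result of [LGV14] to series-parallel networks.

**Definition 6 (bead).** For integers $a\ge1$ and $Q\ge3$, an *$(a,Q)$-bead* consists of two parallel paths with $a$ and $a(Q-1)$ lines. It is *intact* if all its lines are on.

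When one unit passes through a bead, the angle difference across it is $a-a/Q$ if it is intact, and $a$ or $a(Q-1)$ otherwise. No line carries more than one unit.

**Theorem 5.** *FEAS is NP-complete on series-parallel networks of maximum degree 3 in which all susceptances and capacities are 1, there is one generator and one load with demand 2, and deleting one line leaves a cactus.*

*Proof.* We reduce from Exact Cover by 3-Sets [GJ79], with ground set $X$ and a nonempty family $\mathcal F$ of triples. Give the elements $e\in X$ distinct primes $p_e>|\mathcal F|+1$ of polynomial size, and put $\sigma:=\sum_e1/p_e$. For $\tau\in\mathcal F$ and $e\in X$ define

$$Q_\tau:=\prod_{e\in\tau}p_e,\qquad a_\tau:=\sum_{e\in\tau}\frac{Q_\tau}{p_e},\qquad M:=|X|+\sum_\tau a_\tau Q_\tau,\qquad a_e:=1+Mp_e .$$

We join the generator to the load by two branches. The first contains an $(a_\tau,Q_\tau)$-bead for each triple, and the second an $(a_e,p_e)$-bead for each element. In each branch the beads are in series, with at least one single line before and after every bead. We choose the numbers $n_1,n_2$ of single lines in the two branches so that

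$$n_1+\sum_\tau a_\tau=n_2+\sum_e(a_e-M)=:K .$$

The network has polynomial size and the required structure. Deleting any single line leaves a cactus. The demand forces one unit through each branch, so a switching is feasible exactly when both branches are connected and have equal angle differences.

*Case 1: an exact cover exists.* Leave the beads of the elements and of the cover intact, and use only the shorter path in every other bead. Both angle differences are $K-\sigma$.

*Case 2: the network is feasible.* The difference along the first branch is at most $K+M-|X|$. Along the second it is $K-\sigma$ if all its beads are intact. Otherwise it exceeds $K-\sigma+M$, which is too large because $\sigma<|X|$. So both differences equal $K-\sigma$.

Let $\nu_e$ be the number of triples that contain $e$ and whose beads are intact. Modulo 1, the difference along the first branch is $-\sum_e\nu_e/p_e$. Hence $\sum_e(\nu_e-1)/p_e$ is an integer, and each $p_e$ divides $\nu_e-1$. Since $0\le\nu_e\le|\mathcal F|$, every $\nu_e$ equals 1. The intact beads of the first branch form an exact cover. ∎
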